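# An Exponential Lower Bound for Block-Coordinate Descent with Line Search in CES Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast randomized block-coordinate descent on the Eisenberg–Gale program can be made for Fisher markets with CES utilities. Nan, Gao and Kroer (2023) give a linear rate with stepsizes exponentially small in the elasticity of substitution $\sigma$, and propose a line search. We show that this line search cannot remove the exponential dependence.

Our market has three buyers, two items, unit budgets and valuations in $\{0,1,2\}$. From a fixed start near equilibrium, the method needs $2^{\Omega(\sigma)}$ iterations, with high probability, to reach a constant accuracy. This holds for all fixed growth and shrink factors and every common initial stepsize of at least $2^{-10\sigma}$. At a smaller constant accuracy, the bound extends to every adaptive rule that never increases the objective, raises stepsizes by bounded factors, and avoids exponentially small stepsizes on the well-conditioned item.

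In contrast, a closed-form update of one item converges at rate $1-1/(\sigma m)$ with $m$ items. No single-item update that avoids overshooting has a better dependence on $\sigma$.

## 1 Introduction

Block-coordinate methods compute a market equilibrium by adjusting one item or one buyer at a time. Nan, Gao and Kroer (2023), henceforth NGK, introduced such a method for the Eisenberg–Gale (EG) program. Their algorithm `BCDEG` samples an item and reallocates it by a projected gradient step. For linear utilities, its line search variant `BCDEG-LS` is among the fastest methods in their experiments.

The picture changes for constant elasticity of substitution (CES) utilities. The linear rate in NGK's Theorem 4 uses stepsizes derived from a very small lower bound on the equilibrium allocation. NGK also report that line search has trouble finding useful stepsizes in this case.

Bad conditioning alone does not make this slowness inevitable. The large curvature comes from tiny allocations, which hardly affect the objective. Once these allocations are in balance, a line search accepts long steps. A lower bound must therefore show that they cannot stay in balance for long. We show that the random order of the items prevents this.

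**Summary of contribution.** Let $\sigma\ge2$ be the elasticity and let $W\ge2$ be the largest valuation in our market. The first two results assume that $W^\sigma$ is large, that the start lies in an explicit set near equilibrium, and that the extrapolation thresholds satisfy condition (4) below.

- `BCDEG-LS` needs $W^{\Omega(\sigma)}$ iterations to reach a constant accuracy, under mild conditions on its initial stepsizes (Theorem 1). This is exponential in $\sigma$ for $W=2$, and exponential in the encoding length of $W$ for fixed $\sigma$.
- A bound of the same form holds for every descent rule with bounded stepsize growth and a weak lower limit on one item's stepsizes (Theorem 2). The rule may know the market and the whole past.
- An item-wise form of proportional response converges at rate $1-1/(\sigma m)$ (Theorem 3). Among updates that do not overshoot, this dependence on $\sigma$ is optimal (Theorem 4).

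**Preliminaries and notation.** There are $n$ buyers with budgets $B_i$, total budget $S=\sum_iB_i$, and $m$ items in unit supply. Every buyer values some item, and every item is valued by some buyer. For $\rho\in(0,1)$, put $\sigma=1/(1-\rho)$. Buyer $i$ has utility $U_i^{1/\rho}$, where $U_i=\sum_jv_{ij}x_{ij}^\rho$. The equilibrium allocation $x^*$ solves

$$\min_x\; F(x)=-\sum_i\frac{B_i}{\rho}\log U_i\qquad\text{s.t. } x_{\cdot j}\in\Delta_n\ \ \forall j, \tag{EG}$$

where $\Delta_n$ is the unit simplex. Write $F^*=F(x^*)$. The equilibrium prices sum to $S$ and satisfy $p_j^*x_{ij}^*=B_iv_{ij}(x^*_{ij})^\rho/U_i^*$.

Norms are Euclidean unless marked otherwise. The symbols $a_0,\zeta_0,c_i,C_i$ denote positive absolute constants, and $O(\cdot)$ hides only such constants.

## 2 Related Work

Gao and Kroer (2020) introduced the quadratic extrapolation of (EG) for linear utilities and proved linear convergence of projected gradient. NGK adapted it to block updates and CES utilities, using the analysis of Richtárik and Takáč (2014). These works give upper bounds. We know of no earlier lower bound for Euclidean block methods with line search on CES markets.

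Proportional response converges linearly for CES utilities (Zhang 2011; Cheung, Cole and Tao 2018), and NGK's Theorem 5 covers updates by one random buyer. Our Theorem 3 applies the same potential argument to items. We include it as a benchmark and claim no new technique for it.

Steepest descent with line search can stall at a kink of a convex function (Wolfe 1975; Asl and Overton 2020). Our objective resembles a kink at coarse scales. It is differentiable, however, and the iterates can settle in the narrow region where the kink is rounded.

Kelner et al. (2022) show that constant stepsizes and exact line search are slow on multiscale quadratics, while interleaving long and short steps is much faster. Our rules may also interleave long and short steps, subject to bounded growth. The main difference from these works is that our lower bound uses the randomness of the block order against the rule.

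## 3 Lower Bounds for Block Coordinate Descent with CES Utilities

The gradient of $F$ is unbounded near the boundary, so NGK extrapolate. Given thresholds $t_{ij}>0$, they replace $x_{ij}^\rho$ below $t_{ij}$ by its second-order Taylor polynomial at $t_{ij}$. They treat $-\log U_i$ below $\sum_jv_{ij}t_{ij}^\rho$ in the same way. The resulting function $\tilde F$ is convex and continuously differentiable.

Each iteration of `BCDEG` samples an item $j$ uniformly and independently, and sets

$$x^+_{\cdot j}=\mathrm{Proj}_{\Delta_n}\big(x_{\cdot j}-\eta\nabla_{\cdot j}\tilde F(x)\big).\tag{1}$$

**Line search strategy.** In `BCDEG-LS`, each item keeps a trial stepsize, initially $\eta_j^0$. A trial is accepted if

$$\eta\,\|\nabla_{\cdot j}\tilde F(x^+)-\nabla_{\cdot j}\tilde F(x)\|\le\|x^+-x\|.\tag{2}$$

A rejected $\eta$ is replaced by $\gamma_-\eta$. After an acceptance, the item's next trial is $\gamma_+\eta$. Here $0<\gamma_-<1<\gamma_+$. NGK also impose a floor on the reduction. Our proofs allow this, since they only use that the replacement lies in $[\gamma_-\eta,\eta]$.

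The projection satisfies $\eta\langle\nabla\tilde F(x),x^+-x\rangle\le-\|x^+-x\|^2$. Hence (2) implies

$$\langle\nabla\tilde F(x^+),x^+-x\rangle\le0.\tag{3}$$

We say that such a step *does not overshoot*. By convexity, it does not increase the objective.

**The market.** For $\rho\in[1/2,1)$ and $W\ge2$, let $\mathcal M(\rho,W)$ have unit budgets and valuations

$$v_1=(1,0),\qquad v_2=(1,1),\qquad v_3=(1,W).$$

Put $N=W^\sigma$. We assume that

$$t_{ij}\le1/9\ \text{ for all } i,j,\qquad t_{31}\le(2W)^{-\sigma}.\tag{4}$$

NGK's thresholds satisfy (4) for $\rho\ge2/3$. Appendix A.1 checks this and gives valid thresholds that satisfy (4) for all $\rho\ge1/2$.

We parametrize the allocations with $x_{12}=0$ by

$$x_{\cdot1}=\Big(\tfrac23+u-\tfrac s2,\ \tfrac13-u-\tfrac s2,\ s\Big),\qquad x_{\cdot2}=\Big(0,\ \tfrac13-w,\ \tfrac23+w\Big).$$

For large $N$, the equilibrium is close to $(u,w,s)=(0,0,0)$. Define

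$$\mathcal B(a)=\{|u|\le a,\ |w|\le a,\ 0\le s\le a^2\},\qquad \mathcal S(\zeta)=\mathcal B(\zeta)\cap\{|u|\ge\zeta/2\}.$$

For a start $(u^0,w^0,s^0)$, put $V_0=0$ if $s^0=0$, and $V_0=\max\{s^0,\eta_1^0\}$ otherwise.

**Lower bounds.** We first state the result for the line search.

**Theorem 1.** *Fix $\gamma_-,\gamma_+$ and $0<\zeta\le\zeta_0$. Put $\Gamma=\max\{\gamma_+,2\}$ and $\kappa=1/(100\ln\Gamma)$. Let $N$ be sufficiently large in terms of $\gamma_-,\gamma_+,\zeta$. Run `BCDEG-LS` on $\mathcal M(\rho,W)$ with thresholds satisfying (4), from any $x^0\in\mathcal S(\zeta)$, with*

$$\eta_1^0,\eta_2^0\ge N^{-10},\qquad \eta_1^0\le N^{1/3}\eta_2^0 .\tag{5}$$

*Then, with probability at least $1-C_0(N^{-\kappa/44}+V_0^\kappa)$,*

$$F(x^k)-F^*\ge c_0\zeta^2\qquad\text{for all }k\le N^{\kappa/32}.$$

*If $\zeta\le\zeta_0\Gamma^{-70}$, test (2) may be replaced by any test with the following two properties. Accepted steps do not increase $\tilde F$. A step is accepted whenever $\eta\Lambda\le1$, where $\Lambda$ is the Lipschitz constant of $\nabla_{\cdot j}\tilde F$ on the segment $[x,x^+]$.*

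The last part covers the descent-lemma test and the Armijo test with constant at most $1/2$. Condition (5) holds for any common initial stepsize of at least $N^{-10}$. For $\rho\ge2/3$ it also holds for NGK's stepsizes $1/L_j$.

Taking $W=2$ and the start $(\zeta_0,0,0)$ gives the bound $2^{\Omega(\sigma)}$. Starts with $s^0>0$ are covered too. The failure probability is then small once $s^0$ and $\eta_1^0$ are small constants.

Theorem 1 follows from a result about general stepsize rules.

**Theorem 2.** *Let $\Gamma\ge2$, $\kappa=1/(100\ln\Gamma)$, $0<\zeta\le\zeta_0\Gamma^{-70}$ and $N\ge(C_0/\zeta)^8$. Run (1) on $\mathcal M(\rho,W)$ with thresholds satisfying (4), from $x^0\in\mathcal S(\zeta)$. The nonnegative stepsizes may depend on the market, the past and the current item, subject to:*

- **(R1)** *$\tilde F$ never increases.*
- **(R2)** *The first stepsize on item 1 is at most $\eta_1^0$. Each later one is at most $\Gamma$ times the preceding stepsize on item 1.*
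- **(R3)** *Once item 1 has used a stepsize of at least $N^{-1/16}$, item 2 only uses stepsizes of at least $N^{-1/2}$.*

*Then, for every $K\ge1$,*

$$\Pr\Big[\min_{k\le K}F(x^k)-F^*<c_0\zeta^2\Big]\le C_0\big(KN^{-\kappa/16}+V_0^\kappa\big).$$

*If all steps on item 1 pass (2), then $\zeta\le\zeta_0$ suffices.*

**Main steps of the analysis.** Put

$$H=N^{-3/4},\qquad\bar\eta=N^{-1/16},\qquad (P,Q,D)=-(\partial_u,\partial_w,\partial_s)\tilde F .$$

The first lemma describes the objective near equilibrium. The variables $u,w$ are well conditioned, while $D$ changes sign in the short interval $0<s<H$.

**Lemma 1.** *If $H\le a_0^2$, the following hold on $\mathcal B(a_0)$.*

- **(a)** *$c_1(u^2+w^2+s)-C_1H\le\tilde F(u,w,s)-\tilde F(0,0,0)\le C_1(u^2+w^2+s+H)$, and $|F-\tilde F|\le C_1H$.*
- **(b)** *$c_1|u|-C_1(s+H)\le|P|+|Q|\le C_1(|u|+|w|+s+H)$.*
- **(c)** *$D\le-1/5$ if $s\ge H$, and $D\ge3/4$ if $s=0$. Also $\int_0^H\max\{D,0\}\,ds\le C_1H$.*
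- **(d)** *$\partial_uQ\le-1$ and $\partial_wD\le-1/2$. Changing $s$ within $[0,H]$ changes $Q$ by at most $C_1H$. The gradient $\nabla_{\cdot2}\tilde F$ is $C_1$-Lipschitz in $w$.*

The second lemma describes one step.

**Lemma 2.** *Let $\zeta\le\zeta_0$, $N\ge(C_0/\zeta)^8$ and $x^0\in\mathcal B(\zeta)$. Assume (R1).*

- **(i)** *All iterates lie in $\mathcal B(C_2\zeta)\subset\mathcal B(a_0)$ and satisfy $|P|,|Q|\le C_3\zeta$. The updates are*
$$\text{item 1: } u^+=u+\tfrac\eta2P,\ \ s^+=\max\{s+\tfrac{2\eta}3D,\,0\};\qquad\text{item 2: } w^+=w+\tfrac\eta2Q.$$
- **(ii)** *If $s\le H<s^+$, then $s^+\le\theta\max\{\eta,\bar\eta\}$, where $\theta=C_4\zeta^2\le1/8$. Such a step never passes (2).*
- **(iii)** *An update of item 1 from $s=0$ has $\eta<\bar\eta$.*
- **(iv)** *An update of item 1 with $s>H$ and $s^+>0$ has $s^+\le s-\eta/8$.*
- **(v)** *On item 2, every $\eta\le c_2$ satisfies $\eta\Lambda\le1$, and hence passes (2).*

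Call an update of item 1 *quiet* if $\eta\ge\bar\eta$, $s\le H$ and $0<s^+\le H$. Lemma 2 shows that only quiet updates can sustain the growth of long steps. A quiet update requires $D$ to be almost zero. But it unbalances item 2, and rebalancing item 2 moves $D$. The rule cannot prepare for this, because it does not know which item comes next.

**Lemma 3.** *In the setting of Lemma 2, assume (R3), and assume that every update of item 1 with $\eta\ge\bar\eta$ starts from $|u|\ge\zeta/4$. Condition on any history that contains such an update. Then, with probability at least $1/8$, one of the next three iterations is a non-quiet update of item 1.*

Runs of quiet updates therefore have geometric tails. Each run ends with a sharp reduction of the stepsize, so the stepsizes on item 1 have a small sum for a long time. Appendix A gives the proofs.

## 4 Economic Interpretation and Item-wise Proportional Response

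NGK interpret (1) as market clearing with linear demand functions that share the slope $\eta$. In $\mathcal M(\rho,W)$, buyer 3 wants a tiny but positive amount of item 1. A slope that lets the other two buyers trade makes this buyer jump far past that amount.

The obstacle disappears if demand scales with spending. When item $j$ is sampled, let

$$b_{ij}=B_i\frac{v_{ij}x_{ij}^\rho}{U_i},\qquad p_j=\sum_ib_{ij},\qquad x_{ij}^+=\frac{b_{ij}}{p_j}.\tag{6}$$

This clears the market for the demands $b_{ij}/p$. It is proportional response restricted to one item, and costs $O(n)$ operations if the $U_i$ are stored.

**Convergence analysis.** Put $b^*_{ij}=p_j^*x_{ij}^*$ and $\Psi(x)=\sum_{v_{ij}>0}b_{ij}^*\log(x_{ij}^*/x_{ij})$.

**Theorem 3.** *Consider any CES market with $\rho\in(0,1)$, and any start with $x^0_{ij}>0$ whenever $v_{ij}>0$. Update (6) satisfies (3) with $F$ in place of $\tilde F$. With uniformly sampled items, for $k\ge1$,*

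$$\mathbf E[F(x^k)]-F^*\le\Psi(x^0)\min\Big\{\Big(1-\frac1{\sigma m}\Big)^k,\ \frac m{\rho k}\Big\}.$$

The uniform allocation has $\Psi(x^0)\le S\log n$. From a start in Theorem 1 with fixed $s^0>0$, update (6) reaches any fixed accuracy in a number of iterations independent of $\rho$ and $W$.

The dependence on $\sigma$ in the linear rate cannot be improved without overshooting.

**Theorem 4.** *Let $\sigma>3$. Take two buyers and two items, with all budgets and valuations equal to one, and start from $x_{11}=x_{22}=2/3$. Every sequence of single-item updates that satisfy (3) for $F$ has*

$$F(x^k)-F^*\ge\frac1{36\sigma}\Big(1-\frac3\sigma\Big)^{2k}.$$

This allows any order of the items and includes exact block minimization. Both proofs are in Appendix B.

## 5 Conclusion and Future Work

For CES utilities, the line search of `BCDEG-LS` leaves an exponential dependence on the elasticity, as does every rule satisfying (R1)–(R3). Changing the item update reduces this dependence to linear, which is optimal without overshooting.

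The exponential bounds are asymptotic, and their exponents are small and not optimized. They do not cover rules with unbounded stepsize growth, such as backtracking restarted from a fixed trial value. They also do not cover deterministic item orders, full-gradient methods, or the uniform starting allocation. These cases, and the exact exponent of $N$, remain open.

## Appendix A: Lower Bounds for Block Coordinate Descent

We choose the constants of Lemma 1 first. We then choose $C_2,C_3,C_4,c_2$, then a small $\zeta_0$, and finally a large $C_0$. The assumption $N\ge(C_0/\zeta)^8$ makes $H/(\zeta^2\bar\eta)$ and $N^{-1/8}/\zeta$ smaller than any absolute constant we need.

### A.1 Details of the extrapolation thresholds

On $\mathcal M(\rho,W)$, NGK's Lemma 4 gives the threshold $t_i=6^{-\sigma}$ for buyers $i=1,2$, and $t_3=6^{-\sigma}W^{-\rho(1+\rho)\sigma}$ for buyer 3. These satisfy (4) for $\rho\ge2/3$.

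Their constants are $L_j=\max_iv_{ij}t_i^{-2}/\|v_i\|_1$. We have $t_i\ge N^{-5}$, so $L_j\le N^{10}$. Also $L_2\le WL_1$, and $W\le N^{1/3}$ for $\rho\ge2/3$. Thus $\eta_j^0=1/L_j$ satisfies (5).

When $\rho(1+\rho)<1$ and $W$ is large, this $t_3$ is not a lower bound on $x_{31}^*$. Indeed, $p_1^*\ge1$ and $p_2^*\le2$ give

$$x^*_{31}=x^*_{32}\big(p_2^*/(Wp_1^*)\big)^\sigma\le(2/W)^\sigma.$$

A valid choice for every $\rho$ is $t_{ij}=\big(B_iv_{ij}/(S\|v_i\|_1)\big)^\sigma$. It follows from the equilibrium condition, $p_j^*\le S$ and $U_i^*\le\|v_i\|_1$. On $\mathcal M(\rho,W)$ it satisfies (4) for all $\rho\ge1/2$.

### A.2 Proof of Lemma 1

Write $y=x_{11}$, $q=x_{21}$ and $z=x_{32}$. Let $r(s)$ be the extrapolation of $s^\rho$, divided by $W$, and put $\varphi=r'/\rho$. For small $a_0$, condition (4) ensures that no other extrapolation is active on $\mathcal B(a_0)$. With $U=q^\rho+(1-z)^\rho$, we have

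$$\tilde F=-\log y-\tfrac1\rho\log U-\tfrac1\rho\log\big(z^\rho+r(s)\big)+\text{const}.$$

The negative block gradients are $(g_1,g_2,g_3)$ for item 1 and $(0,h_2,h_3)$ for item 2, where

$$g_1=\frac1y,\quad g_2=\frac{q^{\rho-1}}U,\quad g_3=\frac{\varphi(s)}{z^\rho+r},\quad h_2=\frac{(1-z)^{\rho-1}}U,\quad h_3=\frac{z^{\rho-1}}{z^\rho+r}.$$

Hence $P=g_1-g_2$, $Q=h_3-h_2$ and $D=g_3-(g_1+g_2)/2$.

The function $r$ is positive, increasing and concave. Since $t_{31}\le H$, for $s\ge H$ we have $\varphi(s)=s^{-1/\sigma}/W\le W^{-1/4}$ and $r(s)=s\varphi(s)$. Therefore $r(s)\le\max\{s,H\}$ for all $s$. By (4), $\varphi(0)\ge\varphi(t_{31})\ge2$.

Regard $r$ as an independent variable in $[0,a_0^2]$. Then $\tilde F$ (without its additive constant), $g_1,g_2,h_2,h_3$ and $1/(z^\rho+r)$ are smooth in $(u,w,s,r,\rho)$ on a compact set with $\rho\in[1/2,1]$. Their first and second derivatives are bounded by absolute constants. In particular,

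$$g_1,g_2,h_2,h_3=\tfrac32+O(a_0),\qquad (z^\rho+r)^{-1}=(3/2)^\rho+O(a_0).$$

*(c)* For $s\ge H$, we get $D\le\frac32(2^{-1/4}-1)+O(a_0)\le-\frac15$. For $s=0$, we get $D\ge2\sqrt{3/2}-\frac32-O(a_0)\ge\frac34$. Finally, $\int_0^Hg_3\,ds\le r(H)/(\rho z^\rho)=O(H)$.

*(d)* Direct differentiation gives $\partial_uQ=-\rho g_2h_2$. It also gives $\partial_wD\le-\rho g_2h_2/2$, because $g_3$ decreases in $z$. For small $a_0$ we have $\rho g_2h_2\ge1$. The other claims follow from the bounded derivatives and from $r\le H$ on $[0,H]$.

*(a), (b)* Let $F_0(u,w)$ be the displayed objective with $s=r=0$. Its gradient vanishes at the origin. Its Hessian is bounded and is at least the identity, because of the terms $-\log y-\log z$ and the convexity of the remaining term. Moreover,

$$\tilde F(u,w,0)=F_0(u,w)+O(H),\qquad (P,Q)=-\nabla F_0(u,w)+O(s+H).$$

This proves (b). By (c) and $D\ge-2$,

$$s/5-O(H)\le\tilde F(u,w,s)-\tilde F(u,w,0)\le2s,$$

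which proves the first part of (a). The second part holds because $r(s)$ and $s^\rho/W$ agree for $s\ge H$, and both lie in $[0,H]$ otherwise. ∎

### A.3 Proof of Lemma 2

*(i)* By Lemma 1(a), $\tilde F(x^0)\le\tilde F(0,0,0)+4C_1\zeta^2$. For large $C_2$, the objective is strictly larger than this wherever $\max\{u^2,w^2,s\}=C_2^2\zeta^2$. By convexity, every allocation with $x_{12}=0$ and $\tilde F\le\tilde F(x^0)$ lies in $\mathcal B(C_2\zeta)$.

For $\eta>0$, the projection has the form $x_{ij}^+=\max\{x_{ij}+\eta(-\nabla_{ij}\tilde F-\pi),0\}$ for a clearing price $\pi$. On item 2 this price is positive, since $h_2,h_3>0$. So $x_{12}$ remains zero. By induction and (R1), all iterates lie in $\mathcal B(C_2\zeta)$. Lemma 1(b) then bounds $P$ and $Q$.

Buyers 1 and 2 keep positive shares of item 1, so subtracting their updates gives the formula for $u^+$. Adding their updates gives

$$\eta\pi=\tfrac\eta2(g_1+g_2)-\tfrac12(s-s^+).$$

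Thus $s^+=\max\{s+\eta D+(s-s^+)/2,0\}$, which solves to the stated formula. The formula for $w^+$ follows by subtraction in the same way.

*(ii)* Convexity in $u$ gives

$$\tilde F(u^+,w,s)-\tilde F(u,w,s)\ge-\eta P^2/2.$$

Lemma 1(c) gives

$$\tilde F(u^+,w,s^+)-\tilde F(u^+,w,s)\ge(s^+-H)/5-C_1H.$$

By (R1), $s^+\le(1+5C_1)H+\frac52\eta P^2$. Since $H\le\zeta^2\bar\eta$ and $|P|\le C_3\zeta$, the first claim follows.

For the second claim, let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^3$ with sum zero. Then $\|\Pi g\|^2=P^2/2+2D^2/3$. No coordinate is clipped, so the step equals $\eta\Pi g$. Test (2) would give $\|\Pi(g^+-g)\|\le\|\Pi g\|$, and hence

$$\tfrac23(D^+-D)^2\le\tfrac12P^2+\tfrac23D^2.$$

Here $D>0$ because $s$ increased, and $D^+\le-1/5$ because $s^+>H$. This forces $|P|>1/5$, which is false for small $\zeta_0$.

*(iii)* If $s=0$ and $\eta\ge\bar\eta$, then $s^+\ge\eta/2>\max\{H,\theta\eta\}$. This contradicts (ii).

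*(iv)* By Lemma 1(c), $s^+=s+2\eta D/3\le s-2\eta/15$.

*(v)* Let $\eta\le c_2:=\min\{1,1/C_1\}$. The point with $w^+=w+\eta Q/2$ lies in $\mathcal B(a_0)$. It satisfies the projection conditions with $\pi=(h_2+h_3)/2$, so it is the trial point. Lemma 1(d) gives $\Lambda\le C_1$. ∎

### A.4 Proof of Lemma 3

Put $d_0=\frac32H/\bar\eta=\frac32N^{-11/16}$ and $q_0=c_1\zeta\bar\eta/128$. Call a state *exposed* if $s>H$ or $|D|>d_0$. A quiet update has $\frac23\eta|D|=|s^+-s|\le H$, so it cannot start from an exposed state.

*Case 1: the state is exposed.* With probability $1/2$, the next item is item 1, and its update is not quiet.

*Case 2: the state is not exposed and $|Q|\ge q_0$.* With probability $1/4$, the next items are 2 and then 1. By (R3), the first update moves $w$ by at least $N^{-1/2}q_0/2$. By Lemma 1(d), it moves $D$ by at least

$$N^{-1/2}q_0/4=c_1\zeta N^{-9/16}/512>2d_0.$$

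The state is now exposed, so the update of item 1 is not quiet.

*Case 3: the state is not exposed and $|Q|<q_0$.* With probability $1/2$, the next item is item 1. If its update is not quiet, we are done.

Otherwise the update starts from $|u|\ge\zeta/4$ and $s\le H$. Lemma 1(b) gives $|P|+|Q|\ge c_1\zeta/8$, so $|P|\ge c_1\zeta/16$. The update therefore moves $u$ by at least $\bar\eta|P|/2\ge4q_0$. By Lemma 1(d), it moves $Q$ by at least $4q_0-C_1H\ge2q_0$. The new state has $|Q|\ge q_0$ and falls under Case 1 or Case 2.

In every case the probability is at least $1/8$, and at most three iterations are used. ∎

### A.5 Proof of Theorem 2

**Reduction to the sum of stepsizes.** Let $\tau_k$ be the sum of the stepsizes used on item 1 in the first $k$ iterations. Put $\bar\tau=1/(2C_3)$. If $\tau_k\le\bar\tau$, Lemma 2(i) gives $|u^k|\ge\zeta/4$. Lemma 1(a) then gives

$$F(x^k)-F^*\ge F(x^k)-F(0,0,0)\ge c_1\zeta^2/16-3C_1H\ge c_0\zeta^2,$$

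with $c_0=c_1/32$. It suffices to bound $\Pr[\tau_K>\bar\tau]$.

After the sum first exceeds $\bar\tau$, change the rule to use stepsize $0$ on item 1 and $N^{-1/2}$ on item 2. This preserves (R1)–(R3), by Lemma 2(v), and does not change the event $\{\tau_K>\bar\tau\}$. The hypothesis of Lemma 3 now holds.

If all steps on item 1 pass (2), the event in Lemma 2(ii) never occurs, and we set $\theta=0$. Otherwise $\zeta\le\zeta_0\Gamma^{-70}$ gives $8\theta\le\Gamma^{-140}$. In both cases,

$$(8\theta)^\kappa\le1/4.\tag{7}$$

**Cycles.** A *checkpoint* is a time just after a non-quiet update of item 1 that leaves $s\le H$. Time zero is also a checkpoint if $s^0\le H$. A *cycle* runs from one checkpoint to the next, or forever if there is no next one.

At a checkpoint, put $V=\bar\eta$ if $s=0$. Otherwise let $V$ be the maximum of $\bar\eta$ and the last stepsize on item 1, using $\eta_1^0$ at time zero. By (R2) and Lemma 2(iii), the next stepsize on item 1 is at most $\Gamma V$.

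Let $R$ be the number of quiet updates between the checkpoint and the next non-quiet update of item 1. After the first quiet update, split the iterations into blocks of three. If block $i$ contains a non-quiet update of item 1, then $R\le3i$.

By Lemma 3, given the history at the checkpoint, $R$ is stochastically dominated by $3G$. Here $G$ is geometric on $\{1,2,\dots\}$ with success probability $1/8$. Since $\Gamma^\kappa=e^{0.01}$,

$$\mathbf E\big[\Gamma^{\kappa(R+2)}\mid\text{history}\big]\le e^{0.02}\,\frac{e^{0.03}/8}{1-7e^{0.03}/8}<2.\tag{8}$$

The $i$-th of the first $R+1$ updates of item 1 has stepsize at most $\Gamma^iV$. These stepsizes sum to at most $2\Gamma^{R+1}V$. The last of these updates is not quiet, and there are two possibilities.

- *It leaves $s\le H$.* Then its stepsize is below $\bar\eta$, or it leaves $s=0$. The cycle ends, and the next checkpoint has $V'=\bar\eta$.
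- *It leaves $s>H$.* Then $s\le\theta\Gamma^{R+1}V$ by Lemma 2(ii). By Lemma 2(iv), the later updates of item 1 in this cycle that leave $s>0$ have total stepsize at most $8\theta\Gamma^{R+1}V$. The cycle may end with an update that leaves $s=0$. By (R2), that update has stepsize at most $\Gamma^{R+2}V$, and it gives $V'=\bar\eta$.

Thus the total stepsize $T$ on item 1 in the cycle, and the next value $V'$, satisfy

$$T\le3\Gamma^{R+2}V,\qquad V'\le\max\{\bar\eta,\ 8\theta\Gamma^{R+1}V\}.\tag{9}$$

**Summing over cycles.** Let $V_l$ and $T_l$ be these quantities for cycle $l\ge1$, set to zero if that cycle never begins. Let $T_0$ be the total stepsize on item 1 before the first checkpoint. Lemma 2(iv) and (R2) give $T_0\le16\Gamma V_0$ and $V_1\le\max\{\bar\eta,8V_0\}$.

By (7), (8) and (9),

$$\mathbf E[V_{l+1}^\kappa]\le\bar\eta^\kappa+\tfrac12\mathbf E[V_l^\kappa],\qquad \mathbf E[T_l^\kappa]\le2\cdot3^\kappa\,\mathbf E[V_l^\kappa].$$

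Hence $\mathbf E[V_l^\kappa]\le2\bar\eta^\kappa+2^{1-l}(8V_0)^\kappa$.

Each cycle contains at least one iteration, so $\tau_K\le T_0+\dots+T_K$. Since $\kappa<1$,

$$\mathbf E[\tau_K^\kappa]\le\sum_{l=0}^K\mathbf E[T_l^\kappa]=O\big(K\bar\eta^\kappa+V_0^\kappa\big).$$

Markov's inequality completes the proof, because $\bar\tau^{-\kappa}$ is bounded by an absolute constant. ∎

### A.6 Proof of Theorem 1

Conditions (R1) and (R2) hold by construction. We show that (R3) fails with probability at most $N^{-\kappa/44}$.

The $i$-th stepsize on item 1 is at most $\eta_1^0\gamma_+^{i-1}$. By Lemma 2(v), the $i$-th stepsize on item 2 is at least $\min\{\eta_2^0\gamma_+^{i-1},\gamma_-c_2\}$. Take $N$ so large that $\gamma_-c_2\ge N^{-1/2}$ and $\ell:=\log_{\gamma_+}N\ge1$.

Let $k_1,k_2$ be the least nonnegative integers with

$$\eta_1^0\gamma_+^{k_1}\ge N^{-1/16},\qquad\eta_2^0\gamma_+^{k_2}\ge N^{-1/2}.$$

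If $k_2=0$, then (R3) always holds. Otherwise (5) gives $\eta_1^0\gamma_+^{k_2-1}<N^{-1/6}$. Hence

$$k_1-k_2+1>\ell/10,\qquad k_1+k_2\le22\ell.$$

A violation of (R3) requires item 1 to be sampled at least $k_1+1$ times in the first $k_1+k_2$ iterations. This exceeds the mean by more than $\ell/20$. By Hoeffding's inequality, its probability is at most

$$\exp\big(-2(\ell/20)^2/(22\ell)\big)=e^{-\ell/4400}\le N^{-\kappa/44}.$$

Now follow the line search until (R3) would first be violated. From then on, use stepsize $0$ on item 1 and $N^{-1/2}$ on item 2. This rule satisfies (R1)–(R3). Apply Theorem 2 with $K=\lfloor N^{\kappa/32}\rfloor$, and add the probability that the two runs differ. After enlarging $C_0$, this gives the stated bound. ∎

## Appendix B: Item-wise Proportional Response

### B.1 Proof of Theorem 3

Let $b^+$ denote the bids in (6) evaluated at $x^+$. For $v_{ij}>0$,

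$$-\nabla_{ij}F(x^+)=b_{ij}^+/x_{ij}^+=p_j\,b^+_{ij}/b_{ij}.$$

The bid $b_{ij}$ is nondecreasing in $x_{ij}$. Hence $\big(-\nabla_{ij}F(x^+)-p_j\big)(x_{ij}^+-x_{ij})\ge0$. This also holds if $v_{ij}=0$, since then $x_{ij}^+=0$. Summing over $i$ proves (3), so $F$ never increases.

Let $\hat x$ be the result of applying (6) to all items at once. All sums below run over pairs with $v_{ij}>0$. The equilibrium condition gives

$$\sum b_{ij}^*\log\frac{b_{ij}^*}{b_{ij}}=\rho\Psi(x)-\sum_iB_i\log\frac{U_i^*}{U_i}=\rho\big(\Psi(x)-(F(x)-F^*)\big).$$

Both bid matrices have total $S$, so the left side is nonnegative. Thus $0\le F(x)-F^*\le\Psi(x)$. Both price vectors also have total $S$, so

$$\Psi(\hat x)=\sum b_{ij}^*\log\frac{b_{ij}^*}{b_{ij}}-\sum_jp_j^*\log\frac{p_j^*}{p_j}\le\rho\big(\Psi(x)-(F(x)-F^*)\big).$$

Since $\Psi$ is a sum over items,

$$\mathbf E[\Psi(x^+)\mid x]\le\Big(1-\frac1{\sigma m}\Big)\Psi(x)-\frac\rho m\big(F(x)-F^*\big).$$

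Dropping the last term gives the linear rate. Summing over iterations and using the monotonicity of $F$ gives the other bound. ∎

### B.2 Proof of Theorem 4

Write buyer 1's bundle as $(\frac12+a,\frac12-b)$ and buyer 2's as $(\frac12-a,\frac12+b)$. The equilibrium is $a=b=0$, and the start is $a=b=1/6$. We have $\partial_aF=1/A_2-1/A_1$, where

$$A_i=x_{i1}+x_{i2}^\rho x_{i1}^{1/\sigma}.$$

Let $0\le a\le b\le1/6$. The weighted AM–GM inequality gives

$$A_1\le1+a-b+2b/\sigma.$$

Using $\xi^{1/\sigma}\ge1+(1-1/\xi)/\sigma$ with $\xi=x_{21}/x_{22}\ge1/2$ gives

$$A_2\ge1-a+b-4b/\sigma.$$

Thus $\partial_aF\le0$ at $a=(1-3/\sigma)b$. At $a=b$, the buyers have equal $U_i$ and $x_{11}\ge x_{21}$, so $\partial_aF\ge0$. The minimizer in $a$ therefore lies in $[(1-3/\sigma)b,\,b]$. By symmetry, the same holds with $a$ and $b$ exchanged.

A step satisfying (3) ends between the current value and this minimizer. By induction,

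$$\tfrac16(1-3/\sigma)^k\le a^k,b^k\le\tfrac16.$$

The Hessian of $-\frac1\rho\log U_i$ is at least $(1-\rho)\,\mathrm{diag}(x_{ij}^{\rho-2})/U_i\succeq I/(2\sigma)$. So $F$ is $1/\sigma$-strongly convex in $(a,b)$. This gives $F-F^*\ge(a^2+b^2)/(2\sigma)$, and the bound follows. ∎
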